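# ANALYTIC PHASE RETRIEVAL FROM MAXIMAL INTENSITY MEASUREMENTS: A LINEAR LOWER BOUND AND GENERIC UNIQUENESS

Claude

*Autonomous unpublished manuscript*

**Abstract** The adaptive Fourier decomposition (AFD) of a function $f$ in the Hardy space of the unit disc successively maximizes the intensities $|\langle f,B_{a_1\cdots a_n}\rangle|$. We ask how much must be measured, besides the exact positions and values of all these maxima, in order to determine $f$. Three cases are treated. If $f$ is rational, the positions and finitely many sample values suffice. In the worst case the phases of the coefficients are arbitrary on a set of indices of density one, and $N-O(N^{2/3})$ further measurements, even if chosen adaptively, are needed to recover $N$ terms. For $f$ in a dense $G_\delta$ set, the two values $f(a_1)$ and $f(a_2)$ suffice.

**Key words** phase retrieval; Hardy space; Takenaka-Malmquist system; adaptive Fourier decomposition; maximal selection principle; Baire category

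**2010 MR Subject Classification** 30H10; 41A20; 94A12

## 1 Introduction

The moduli of the coefficients of a signal in a fixed orthonormal basis say nothing about their phases, and even two fixed bases never distinguish all signals up to a unimodular constant ([1]). If the orthonormal system is selected by the signal itself, the selection may carry some of the missing information. We study this for the Takenaka-Malmquist (TM) systems in $H^2=H^2(\mathbb D)$, which consist of the functions

$$B_{a_1\cdots a_n}=e_{a_n}\prod_{j<n}\phi_{a_j},\qquad e_a(z)=\frac{\sqrt{1-|a|^2}}{1-\overline az},\qquad \phi_a(z)=\frac{z-a}{1-\overline az}. \tag{1.1}$$

We call the $e_a$ *kernels*. They satisfy $\langle h,e_a\rangle=\sqrt{1-|a|^2}\,h(a)$. Put

$$R_ah=\frac{h-\langle h,e_a\rangle e_a}{\phi_a},\qquad \|h\|_*=\max_{z\in\mathbb D}|\langle h,e_z\rangle|.$$

A point where this maximum is attained is a *maximizer* of $h$. For a sequence $(a_n)$ in $\mathbb D$, the reduced remainders and the coefficients of $f$ are

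$$f_1=f,\qquad f_{n+1}=R_{a_n}f_n,\qquad c_n=c_n(f)=\langle f_n,e_{a_n}\rangle=\langle f,B_{a_1\cdots a_n}\rangle .$$

The sequence is *maximal* for $f$ if each $a_n$ is a maximizer of $f_n$. Repetitions are allowed, and ties may be broken in any way. We then put $\rho_n=|c_n|$ and call $(a_n,\rho_n)_{n\ge1}$ a *record* of $f$. Qian and Wang [4] proved that $\|f_n\|\to0$ along every maximal sequence. Thus

$$f_n=\sum_{m\ge n}c_m\,e_{a_m}\prod_{n\le j<m}\phi_{a_j},\qquad \|f_n\|^2=\sum_{m\ge n}\rho_m^2. \tag{1.2}$$

Phase retrieval in $H^2$ from the modulus on circles was studied in [3] and [7], and from TM intensities in [2] and [6]. In Scheme III of Qu, Qian, Deng, Li and Zhou [6], the points are selected maximally, and the phase of every $c_n$ is then found by a call of their Forward-Backward algorithm. Each call computes $f(a_n)$ from a known sample value and five further intensities. The present paper determines how far this additional work can be reduced. We regard the maximal selection as a black box whose only output is the record. Our starting point is the recent observation of Qian, Wu, Qu and Wang [5] that maximality forces $f_{n+1}(a_n)=0$. They use it to build a more efficient expansion. We use it as a system of linear equations for the unknown coefficients.

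Case I, in Section 2, is that of rational functions. Here the equations have a finite-dimensional solution space, so finitely many sample values replace all the calls.

Case II, in Section 3, gives the lower bound. For every positive, strictly decreasing $(\rho_n)\in\ell^2$ whose gaps are bounded below by a power of $n$, we construct a record that is compatible with every choice of phases on a set of indices of density one. Recovering $N$ terms then requires $N-O(N^{2/3})$ further measurements. The linear cost of Scheme III is therefore of optimal order.

Case III, in Section 4, shows that such examples are exceptional. For $f$ in a dense $G_\delta$ set, any record determines $f$ among all functions in $H^2$ up to two unimodular constants, and two cannot be reduced to one. For these functions, every call after the second is redundant. The results of Cases I and III are uniqueness theorems for the exact, infinite record. We make no claim of numerical stability.

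## 2 Case I: Rational Functions and the Linear Equations of Maximal Selection

The operator $R_a$ is the adjoint of multiplication by $\phi_a$. We have $R_ae_b=\overline{\phi_a(b)}e_b$ and $\|R_ah\|^2=\|h\|^2-|\langle h,e_a\rangle|^2$. The quantity

$$\kappa(a,b)=|\langle e_a,e_b\rangle|=\frac{\sqrt{(1-|a|^2)(1-|b|^2)}}{|1-\overline ab|}=\sqrt{1-|\phi_a(b)|^2}$$

is invariant under automorphisms of $\mathbb D$. Moving $z$ to the origin gives

$$\kappa(a,z)\kappa(z,b)\le2\kappa(a,b). \tag{2.1}$$

For any sequence $(a_n)$, the definitions give

$$|\langle f_n,e_z\rangle|=\sqrt{1-|\phi_{a_n}(z)|^2}\,\left|c_n+\phi_{a_n}(z)\frac{f_{n+1}(z)}{e_{a_n}(z)}\right|. \tag{2.2}$$

The vanishing in part (i) below is the observation from [5].

**Lemma 2.1** (i) If $(a_n)$ is maximal for $f$, then $f_{n+1}(a_n)=0$ for all $n$. By (1.2), this is equivalent to

$$\sum_{m>n}M_{nm}c_m=0\quad(n\ge1),\qquad M_{nm}=\langle e_{a_m},e_{a_n}\rangle\prod_{n<j<m}\phi_{a_j}(a_n). \tag{2.3}$$

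(ii) If $h\in H^2$ and $h(a)=0$, then $\|h\|\le\|R_bh\|/\kappa(a,b)$ for all $b\in\mathbb D$.

(iii) Under maximal selections, $f_2\ne0$ implies that no $f_n$ is zero. This applies whenever $f$ is not a multiple of a kernel.

**Proof** If $f_{n+1}(a_n)\neq0$, the right side of (2.2) increases to first order as $z$ leaves $a_n$ in a suitable direction. This proves (i). For (ii), pair $h=\langle h,e_b\rangle e_b+\phi_bR_bh$ with $e_a$ to obtain
$$|\langle h,e_b\rangle|\,\kappa(a,b)\le|\phi_b(a)|\,\|R_bh\|,$$
and use $\|h\|^2=|\langle h,e_b\rangle|^2+\|R_bh\|^2$. Part (iii) follows from (i) and (ii). □

**Theorem 2.2** Suppose that $0<\theta<1$ and $|\phi_{a_j}(a_k)|\le\theta$ for all $j,k$. Then the functions for which $(a_n)$ is maximal lie in a subspace of $H^2$ of dimension at most

$$1+\frac{3}{1-\theta}\log\frac2{1-\theta}.$$

Hence they are distinguished by at most that many sample values, at points depending only on $(a_n)$. Every maximal sequence of a rational $f\in H^2$ that is not a multiple of a kernel satisfies the hypothesis for some $\theta$.

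**Proof** Let $W$ be a $d$-dimensional space of $\ell^2$ solutions $c=(c_m)_{m\ge2}$ of (2.3). Put $s=\sqrt\theta$, and let $T$ be the upper triangular $N\times N$ matrix with entries $s^{n-m}M_{n,m+1}$, $n\le m$. Since $|M_{n,m+1}|\le\theta^{m-n}$ and $|M_{n,n+1}|^2\ge1-\theta^2\geq 1-s$, we have

$$\|T\|\le(1-s)^{-1},\qquad|\det T|\ge(1-s)^{N/2}.$$

For $c\in W$ let $y=(s^mc_{m+1})_{m=1}^N$. For large $N$ we have $\|c\|\le C\|y\|$, with $C$ independent of $N$ and $c$. By (2.3),

$$|(Ty)_n|=s^n\Big|\sum_{m>N}M_{n,m+1}c_{m+1}\Big|\le\frac{s^N\|c\|}{1-\theta}.$$

Thus $d$ singular values of $T$ are at most $C'\sqrt N s^N$, and

$$(1-s)^{N/2}\le(C'\sqrt Ns^N)^d(1-s)^{-N}.$$

Letting $N\to\infty$ gives $d\log(1/s)\le\frac32\log\frac1{1-s}$. Since $\log(1/s)\ge1-s\ge(1-\theta)/2$, the dimension bound follows after adding one dimension for $c_1$.

A rational $f\in H^2$ belongs to $X=H^2\ominus\Theta H^2$ for some finite Blaschke product $\Theta$. This space is finite-dimensional and invariant under every $R_a$. By equivalence of norms,

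$$\|v\|_\infty\le C_X\|v\|_*\qquad(v\in X). \tag{2.4}$$

So every maximizer $a$ of a nonzero $v\in X$ satisfies $1-|a|^2\ge C_X^{-2}$. Lemma 2.1(iii) completes the proof. □

## 3 Case II: Records That Leave Almost All Phases Free

For $n\geq1$, put $m_n=3\lfloor n^{3/2}\rfloor$ and $J_n=\{m_n-1,m_n,m_n+1\}$. These sets are disjoint, and every $m\in J_n$ satisfies $m>n$ and $n^{3/2}\le m\le4n^{3/2}$. Let $I$ be the set of positive integers that belong to no $J_n$. Then

$$\#(I\cap[1,N])\ge N-3N^{2/3}.$$

We write $\mathbb T$ for the unit circle.

**Theorem 3.1** Let $(\rho_n)\in\ell^2$ be positive, with $\rho_n-\rho_{n+1}\ge\alpha n^{-\beta}$ for some $\alpha,\beta>0$ and all $n$. There are distinct points $a_n\in\mathbb D$ with the following property. For every $\omega\in\mathbb T^I$ there is $f^\omega\in H^2$ whose only record is $(a_n,\rho_n)$ and for which

$$c_n(f^\omega)=\rho_n\omega_n\qquad(n\in I).$$

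Moreover, $f^\omega$ is a $C^1$ function of any finitely many of the $\omega_n$ when the others are fixed.

**Proof** The three phases indexed by $J_n$ will be used to solve the $n$-th equation of (2.3). We may assume that $\rho_1=1$. For a small $\eta>0$ put

$$A=3\beta+5,\qquad\delta_n=\eta n^{-A},\qquad\sigma_n=\eta^{3/2}n^{1-2A},\qquad\tau_n=\sum_{m\ge n}\sqrt{2\delta_m}.$$

For $m\in J_n$ set $p(m)=n$ and $\gamma_m=\sigma_n/\rho_m$. For $m\in I$ set $p(m)=0$ and $\gamma_m=\delta_m/m$. We have $\rho_m\ge\alpha m^{-\beta}$, $\frac32(A+\beta+1)=2A-1$ and $\tau_n\le C\sqrt\eta\,n^{1-A/2}$. Hence, for small $\eta$ and all $m,n$,

$$\gamma_m\le\delta_m/m,\qquad\tau_n<\min\{\rho_n-\rho_{n+1},\,1/6\}. \tag{3.1}$$

*First we choose the points.* Let $a_0=0$, and suppose that distinct points $a_0,\dots,a_{m-1}$ have been chosen. Work in the coordinate obtained by moving $a_{p(m)}$ to the origin by an automorphism. Choose $a_m$ with $1-|a_m|^2=\gamma_m^2$ and with an argument differing by at least $\pi/m$ from the arguments of the other $m-1$ points. For each of those points, $|1-\overline a_ma_n|\ge\sin(\pi/m)\ge 2/m$. In invariant form,

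$$\kappa(a_m,a_{p(m)})=\gamma_m,\qquad\kappa(a_m,a_n)\le\delta_m\,\kappa(a_{p(m)},a_n)\quad(n<m,\ n\ne p(m)).$$

This gives the first of the following bounds. The second follows by applying the first to the pair $a_{p(m)},a_n$:

$$\begin{aligned}\kappa(a_m,a_n)&\le\delta_m&&(0\le n<m),\\ \kappa(a_m,a_n)&\le\delta_m\delta_n&&(1\le n<m,\ n\ne p(m)).\end{aligned} \tag{3.2}$$

*Next we choose the phases.* By (3.2), $\prod_{j>n}|\phi_{a_j}(a_n)|\ge1-\sum_j\delta_j^2\ge1-2\eta^2$. Therefore

$$1-2\eta^2\le\frac{\rho_m|M_{nm}|}{\sigma_n}\le1\quad(m\in J_n),\qquad \sum_{m>n,\ m\notin J_n}\rho_m|M_{nm}|\le\delta_n\sum_{m>n}\delta_m\le\sqrt\eta\,\sigma_n.$$

Put $\lambda_m=|M_{nm}|/M_{nm}$ for $m\in J_n$, and $\lambda_m=1$ for $m\in I$. With $c_m=\rho_m\lambda_mx_m$, the equations (2.3) take the form

$$\sum_{m\in J_n}x_m+(Ex)_n=0\qquad(n\ge1), \tag{3.3}$$

where $E$ is a linear operator on $\ell^\infty$ of norm at most $6\eta^2+\sqrt\eta$. The three functions

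$$w_0(v)=-1,\qquad w_{\pm1}(v)=\frac{1+v}2\pm\mathrm i\,\frac{1+v}{|1+v|}\sqrt{1-\frac{|1+v|^2}4}$$

are smooth and unimodular for $|v|<1$, and their sum is $v$. For a sequence $v$ with $\|v\|_\infty\le1/2$, define $x=\Omega(v,\omega)$ by $x_{m_n+j}=w_j(v_n)$ for $j=0,\pm1$, and $x_m=\omega_m$ for $m\in I$.

For small $\eta$, the map $v\mapsto-E\,\Omega(v,\omega)$ is a contraction, uniformly in $\omega$, with values in the ball of radius $1/4$. Its fixed point gives a unimodular solution $x$ of (3.3). We put $f=f^\omega=\sum_nc_nB_{a_1\cdots a_n}$. The $C^1$ dependence follows from the implicit function theorem. By construction, (1.2) holds and $f_{n+1}(a_n)=0$ for all $n$.

*Finally we verify maximality.* Fix $n$ and $z\ne a_n$. By (2.1) and (3.2), at most one index $m\ge n$ satisfies $\kappa(z,a_m)>\sqrt{2\delta_m}$. If $n$ is not such an index, then (1.2) and (3.1) give

$$|\langle f_n,e_z\rangle|\le\sum_{m\ge n}\rho_m\kappa(z,a_m)\le\rho_{n+1}+\tau_n<\rho_n.$$

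It remains to consider the set $U$ where $\kappa(z,a_n)>\sqrt{2\delta_n}$. On $U$ we have $|\langle f_{n+1},e_z\rangle|\le\rho_n\tau_n$. Write $r=|\phi_{a_n}(z)|$. The set $U$ contains the disc $r\le1/2$. On that disc $f_{n+1}/e_{a_n}$ is bounded by $2\rho_n\tau_n/\sqrt3$ and vanishes at $a_n$. The Schwarz lemma gives

$$|\langle f_{n+1},e_z\rangle|\le3\rho_n\tau_nr$$

for $r\le1/2$, and this bound is immediate on the rest of $U$. By (2.2),

$$|\langle f_n,e_z\rangle|\le\rho_n\big(\sqrt{1-r^2}+3\tau_nr^2\big)<\rho_n.$$

Thus $a_n$ is the only maximizer of $f_n$. □

By a *measurement* we mean a number $|\langle f,h\rangle|$ or $\operatorname{Re}\langle f,h\rangle$ with $h\in H^2$. This includes TM intensities of every order. A sample value counts as two measurements.

**Corollary 3.2** Suppose that a deterministic procedure is given the whole record of Theorem 3.1 and makes at most $k$ adaptively chosen measurements. If it determines $\sum_{n\le N}c_n(f)B_{a_1\cdots a_n}$ up to a unimodular constant for every $f$ with that record, then

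$$k\ge N-3N^{2/3}-1.$$

In particular, no fixed finite number of measurements determines all functions with that record.

**Proof** Fix $\omega_n=1$ for $n>N$. The remaining $\omega$ form a torus $Y_0$ of dimension $D\ge N-3N^{2/3}$. After squaring the intensities, every measurement is a $C^1$ function on $Y_0$.

Suppose that the first $j$ answers are constant on a connected $C^1$ submanifold $Y_j$. The next measurement requested is then the same throughout $Y_j$. If its value is constant there, put $Y_{j+1}=Y_j$. Otherwise it has a regular point on $Y_j$, and we take for $Y_{j+1}$ a small connected piece of the level hypersurface through that point.

The procedure gives a single output on $Y_k$, and $\dim Y_k\ge D-k$. Correctness forces $Y_k$ to lie in one circle $\{\lambda\omega:\lambda\in\mathbb T\}$. Hence $D-k\le1$. □

**Remark 3.3** The leading term $N$ is exact for this class of measurements. Given any record of $f\ne0$, normalize $c_1>0$. The $N-1$ numbers $|c_1+c_n|$, $2\le n\le N$, leave finitely many candidates for the partial sum, no two of them proportional. One more intensity, with $h$ generic in the span of the first $N$ TM functions, separates them.

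## 4 Case III: Generic Functions Need Only Two Sample Values

**Theorem 4.1** There is a dense $G_\delta$ set $\mathcal G\subset H^2$ with the following property. If $f\in\mathcal G$ and $g\in H^2$ have a common record $(a_n,\rho_n)$, then

$$g=\lambda\,c_1(f)e_{a_1}+\mu\,\big(f-c_1(f)e_{a_1}\big)\qquad\text{for some }\lambda,\mu\in\mathbb T. \tag{4.1}$$

In particular, $f$ is determined by any one of its records together with $f(a_1)$ and $f(a_2)$.

The idea is to add to $f$ a small multiple of a kernel located near a point $\zeta\in\mathbb T$. The maximal selection removes this kernel but leaves a small residue. When the selection returns to that residue, the recorded intensity reveals the modulus at $\zeta$ of an earlier remainder. The boundary moduli of two consecutive remainders then determine the phases, by interference with a known reference as in holography.

Put $d(u,v)=\min_{\lambda\in\mathbb T}\|u-\lambda v\|$. For $\eta>0$, let $\mathcal F_\eta$ be the set of those $f$ that have a common record with some $g$ for which $d(f_2,g_2)\ge\eta$. We shall show that $\mathcal F_\eta$ is closed and has empty interior.

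Let $X$ be the span of finitely many kernels, so that (2.4) holds. Let $\zeta_1,\dots,\zeta_L\in\mathbb T$ be distinct, and for small $t>0$ put $b_i=\sqrt{1-t^2}\,\zeta_i$.

**Lemma 4.2** Let $F=v+\sum_{i=1}^Lx_ie_{b_i}\ne0$, where $v\in X$ and $x_i\in\mathbb C$. The following hold as $t\to0$, uniformly in $F$, with constants depending only on $X$ and the $\zeta_i$.

(i) $\|F\|_*=(1+o(1))\max\{\|v\|_*,|x_1|,\dots,|x_L|\}$, and $\|F\|\le C\|F\|_*$.

(ii) Each maximizer $a$ of $F$ is of one of the following types.

- Type $0$: $1-|a|\ge C^{-1}$ and $|\langle v,e_a\rangle|=(1+o(1))\|F\|_*$.
- Type $i$, where $1\le i\le L$: $\phi_a(b_i)=o(1)$ and $|x_i|=(1+o(1))\|F\|_*$. In particular, $a=\zeta_i+o(1)$ and $1-|a|^2=(1+o(1))t^2$.

(iii) If $i\ge1$ and the maximizer $a$ is not of type $i$, then $|\phi_a(b_i)|=1-O(t^2)$.

**Proof** Put $b_0=0$, and let $\Lambda$ be the maximum in (i). We have $\kappa(b_i,b_j)=O(t)$ for $i\ne j$. By (2.4), $|\langle v,e_z\rangle|\le C_X\kappa(z,b_0)\|v\|_*$.

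Define the type of $z\in\mathbb D$ to be an index $i$ for which $\kappa(z,b_i)$ is largest. By (2.1), all the other $\kappa(z,b_j)$ are $O(\sqrt t)$. Hence

$$|\langle F,e_z\rangle|=O(\sqrt t\,\Lambda)+\begin{cases}|\langle v,e_z\rangle|,&z\text{ of type }0,\\ |x_i|\,\kappa(z,b_i),&z\text{ of type }i\ge1.\end{cases}$$

The point $b_i$ has type $i$, and a maximizer of $v\ne0$ has type $0$. This proves the first part of (i). The second follows from $\|F\|\le(C_X+L)\Lambda$. Evaluating the formula at a maximizer of $F$ gives (ii). If that maximizer has type $j$, then $\kappa(a,b_j)$ is bounded below, so (2.1) gives $\kappa(a,b_i)=O(t)$ for $i\ne j$. This is (iii). □

Along a maximal sequence of $F$ we have $F_n=v_n+\sum_i x_{i,n}e_{b_i}$, where

$$v_{n+1}=R_{a_n}v_n\in X,\qquad x_{i,n+1}=\overline{\phi_{a_n}(b_i)}\,x_{i,n}.$$

So the lemma applies at every step with $F_n\neq0$. A step of type $i$ multiplies $|x_{i,n}|$ by $o(1)$, and any other step multiplies it by $1-O(t^2)$. By (i), there is $q<1$, independent of $t$, such that

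$$\rho_n\le\|F_n\|\le q^{n-1}\|F\|. \tag{4.2}$$

For a record of a function in $X$ that is not a multiple of a kernel, (2.4) likewise shows that $\rho_n$ decays geometrically and that the points stay in a compact subset of $\mathbb D$. For every function with such a record, the series (1.2) therefore converges uniformly on $\overline{\mathbb D}$. This gives meaning to the boundary values below.

**Lemma 4.3** Suppose that $u\in X$ is not a multiple of a kernel, that $0<x_i<\|u\|_*$, and that $F^t=u+\sum_ix_ie_{b_i}$ belongs to $\mathcal F_\eta$ for all small $t$. Then there are a function $g$ having a common record $(a_k,\rho_k)$ with $u$, and indices $\nu_1,\dots,\nu_L$, such that

(i) $\rho_k\ge x_i$ for $k<\nu_i$, and $\rho_{\nu_i}\le x_i$;

(ii) $d(u_2,g_2)^2\ge\eta^2-4\sum_ix_i^2$;

(iii) $|g_{\nu_i}(\zeta_i)|=|u_{\nu_i}(\zeta_i)|$ for each $i$.

**Proof** Let $G^t$ share the record $(a^t_n,\rho^t_n)$ with $F^t$, and let $d(F_2^t,G_2^t)\ge\eta$. Then $F_2^t\neq0$, so no $F^t_n$ is zero. Pass to a sequence $t\to0$ along which, for every $n$, the type of $a_n^t$ is eventually constant and $a_n^t$, $c_n(F^t)$, $c_n(G^t)$ converge. We mark limits by the superscript $0$.

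As $a\to\zeta\in\mathbb T$, we have $e_a\to0$ and $\phi_a\to-\zeta$ uniformly on compact subsets of $\overline{\mathbb D}\setminus\{\zeta\}$. By (4.2), we may pass to the limit term by term in (1.2) at each point of $\mathbb D$. This gives pointwise limits $F^0_n,G^0_n\in H^2$, with

$$F_1^0=u,\qquad\|F_n^0\|_*\le\rho_n^0,\qquad\|G_n^0\|_*\le\rho_n^0.$$

Put $g=G^0_1$. A step whose eventual type is nonzero multiplies both limit remainders by the same unimodular constant. A step of eventual type $0$ is a maximal selection for both, at the point $a_n^0$ and with intensity $\rho^0_n$. By Lemma 2.1(iii), $F_n^0\ne0$, and hence $\rho^0_n>0$, for every $n$.

Each type $i\ge1$ occurs in the limit at exactly one step $s_i$. Indeed, if it never occurred, Lemma 4.2 would give $\rho^0_n\ge x_i$ for all $n$, contrary to (4.2). At a second occurrence it would give $\rho_n^0=0$. Deleting these $L$ steps leaves a common record of $u$ and $g$.

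Let $\nu_i-1$ be the number of steps of type $0$ before $s_i$. Then $F^0_{s_i}$ and $F^0_{s_i+1}$ are unimodular multiples of $u_{\nu_i}$, and similarly for $G^0$ and $g$. Lemma 4.2 gives $\rho_n^0\ge x_i$ for $n<s_i$, and $\|F^0_{s_i}\|_*\le\rho^0_{s_i}=x_i$. This proves (i). Since $x_i<\|u\|_*$, the first step has type $0$. For each $\lambda\in\mathbb T$, dominated convergence now gives

$$\eta^2\le\lim_{t\to0}\sum_{n\ge2}|c_n(F^t)-\lambda c_n(G^t)|^2\le\|u_2-\lambda g_2\|^2+4\sum_ix_i^2,$$

which proves (ii).

To prove (iii), write $s=s_i$ and $a=a^t_s$. Let $m=m(t)\le\infty$ be the next step of type $i$ in the record of $F^t$. Then $m(t)\to\infty$. For $H=F^t$ or $G^t$, put

$$S(H)=\sum_{s<n<m}c_n(H)\,e_{a^t_n}(a)\prod_{s<j<n}\phi_{a^t_j}(a).$$

We have $a\to\zeta_i$, while the points $a_n^t$ in this sum stay uniformly away from $\zeta_i$. Thus $|e_{a^t_n}(a)|\le C$, and dominated convergence gives

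$$|S(F^t)|\to|u_{\nu_i}(\zeta_i)|,\qquad|S(G^t)|\to|g_{\nu_i}(\zeta_i)|. \tag{4.3}$$

By Lemma 2.1(i), $H_{s+1}(a)=0$. If $m=\infty$, both sums are therefore zero. If $m<\infty$, then

$$S(H)=-H_m(a)\prod_{s<j<m}\phi_{a^t_j}(a).$$

Both $a$ and $a^t_m$ have type $i$, so $e_a$ is within $o(1)$ in norm of a unimodular multiple of $e_{a_m^t}$. Moreover, $\|G^t_m\|=\|F^t_m\|\le C\rho^t_m$ by (1.2) and Lemma 4.2(i). Hence $|\langle H_m,e_a\rangle|=(1+o(1))\rho^t_m$ for both choices of $H$. Thus $|S(G^t)|=(1+o(1))|S(F^t)|$, and (iii) follows from (4.3). □

Maximal intensities need not decrease. The next lemma produces two consecutive remainders that can both be reached by Lemma 4.3.

**Lemma 4.4** Let $f\ne0$ be a finite combination of kernels. There are constants $L$, $C$ and $q<1$ such that the following holds for every small $t$. Put

$$\varepsilon=\mathrm e^{-1/t},\qquad y_l=\varepsilon\Big(2-\frac{l+1/2}{L}\Big)\quad(0\le l\le L).$$

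There is a finite combination of kernels $u$, not a multiple of a kernel, with $\|u-f\|\le C\varepsilon$, such that every record of $u$ satisfies

$$1-|a_k|\ge t^2/C,\qquad\rho_k\le Cq^k\qquad(k\geq1), \tag{4.4}$$

and, for some $2\le n\le C/t$ and $1\le l\le L$,

$$\min_{k<n}\rho_k>y_{l-1}>\rho_n>y_l>\rho_{n+1}. \tag{4.5}$$

**Proof** Let $X$ be the span of the kernels occurring in $f$. Choose an integer $K\ge36C_X^2$, put $L=2K+3$, and fix distinct $\zeta_1,\dots,\zeta_L\in\mathbb T$. Set

$$u=f+\sum_{l=1}^Lx_le_{b_l},\qquad x_l=\varepsilon(2-l/L).$$

Since distinct kernels are linearly independent, $u$ is not a multiple of a kernel. Lemma 4.2 and (4.2) give (4.4). In particular, $\rho_{k_0}<\varepsilon/2$ for some $k_0\le C/t$.

As long as $k\le k_0$ and no step of type $l$ precedes $k$, we have $|x_{l,k}|=(1-O(t))x_l$. By Lemma 4.2, there is therefore a first step $s_l<k_0$ of type $l$, and

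$$\rho_{s_l}=(1+o(1))x_l,\qquad\rho_k\ge(1-o(1))x_l\quad(k\le s_l). \tag{4.6}$$

It follows that $s_1<\dots<s_L$. After step $s_l$ we have $x_{l,k}=o(\varepsilon)$, so no nonzero type is repeated before $s_L$.

By (2.4) and Lemma 4.2(i), $\|v_{s_1}\|\le3C_X\varepsilon$. The norms $\|v_k\|$ never increase, and each step of type $0$ between $s_1$ and $s_L$ lowers $\|v_k\|^2$ by at least $\varepsilon^2/4$. So there are at most $K$ such steps. Among the $2K+2$ gaps between successive $s_l$, two adjacent gaps are thus empty. For some $l$, the indices $s_{l-1},s_l,s_{l+1}$ are consecutive. Then (4.6) gives (4.5) with $n=s_l$. □

**Proof of Theorem 4.1** First we show that $\mathcal F_\eta$ is closed. Let $f^k\in\mathcal F_\eta$ converge to $f$, and choose corresponding functions $g^k$ and common records. By (1.2), $\|f^k_2\|=\|g^k_2\|\ge\eta/2$, so $f\ne0$.

If $h^k\to h\ne0$ in $H^2$, then maximizers of $h^k$ accumulate only at maximizers of $h$, because $\langle h,e_z\rangle\to0$ as $|z|\to1$. By induction, Lemma 2.1(iii) and a diagonal argument, we may therefore assume that the records converge termwise to a record of $f$, with $f_n^k\to f_n\neq0$ for all $n$. We may also assume that each $c_n(g^k)$ converges. Since $\|g_n^k\|=\|f^k_n\|\to\|f_n\|$, which is small for large $n$, the functions $g^k$ converge in norm to some $g$. This function has the limit record, and $d(f_2,g_2)\ge\eta$.

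Next suppose that $\mathcal F_\eta$ has an interior point. Then it contains a ball about a nonzero finite combination of kernels $f$. For small $t$, take $u$ from Lemma 4.4. Put $J=\lceil t^{-4}\rceil$ and choose distinct $\xi_0,\dots,\xi_L\in\mathbb T$.

We apply Lemma 4.3 to $u$, using as boundary points all the roots of the equations $z^{2J}=\xi_l$, with amplitude $y_l$ at each root of the $l$-th equation. Here $t$ stays fixed while the parameter of Lemma 4.3 tends to zero. The sum of all the amplitudes is $O(t^{-4}\varepsilon)$, so the hypotheses hold when $t$ is small. We obtain a function $g$ sharing a record with $u$, such that

$$d(u_2,g_2)\ge\eta/2. \tag{4.7}$$

Take $n$ and $l$ as in (4.5) for this record. Parts (i) and (iii) of Lemma 4.3 show that $|u_n|=|g_n|$ at the roots of $z^{2J}=\xi_{l-1}$, and that $|u_{n+1}|=|g_{n+1}|$ at the roots of $z^{2J}=\xi_l$.

From now on all constants are independent of $t$. By (4.4), we can choose $r=1+\delta t^2$, with a small fixed $\delta>0$, so that $|e_{a_j}|\le Ct^{-2}$ and $|\phi_{a_j}|\le q^{-1/2}$ on $|z|\le r$ for all $j$. The series (1.2) for $u_k$ and $g_k$ then converge uniformly on that disc and are bounded there by $Ct^{-2}$. Consequently

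$$\Delta_k(z)=u_k(z)\overline{u_k(1/\overline z)}-g_k(z)\overline{g_k(1/\overline z)}$$

is holomorphic in $1/r<|z|<r$ and bounded by $Ct^{-4}$. For $k=n$ and $k=n+1$, it vanishes at the zeros of $z^J-\xi z^{-J}$, with $\xi=\xi_{l-1}$ and $\xi=\xi_l$ respectively. The maximum principle, applied to the quotient, gives

$$\max_{\mathbb T}|\Delta_k|\le\frac{Ct^{-4}}{r^J-r^{-J}}\le\mathrm e^{-1/(Ct^2)}\qquad(k=n,n+1). \tag{4.8}$$

Multiply $g$ by a unimodular constant so that $c_n(g)=c_n(u)=c_n$, and put $w_k=u_k-g_k$. On $\mathbb T$ we have $\overline{e_a}\phi_a=ze_a$. Expanding $|c_ne_{a_n}+\phi_{a_n}u_{n+1}|^2$, and the same expression for $g$, yields

$$\Delta_n-\Delta_{n+1}=2\operatorname{Re}\big(\overline{c_n}\,z\,e_{a_n}w_{n+1}\big)\quad\text{on }\mathbb T.$$

The function in parentheses is holomorphic and vanishes at the origin. Hence

$$\|\Delta_n-\Delta_{n+1}\|_{L^2(\mathbb T)}=\sqrt2\,\rho_n\|e_{a_n}w_{n+1}\|\ge C^{-1}\varepsilon t\,\|w_{n+1}\|.$$

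Finally, $w_k(a_{k-1})=0$, $w_{k+1}=R_{a_k}w_k$ and $\kappa(a_{k-1},a_k)\ge t^2/C$. Applying Lemma 2.1(ii) for $k=2,\dots,n$ and using (4.8), we find

$$d(u_2,g_2)\le\|w_2\|\le(Ct^{-2})^{C/t}\cdot Ct^{-1}\mathrm e^{1/t}\cdot\mathrm e^{-1/(Ct^2)}.$$

The right side tends to zero with $t$, which contradicts (4.7).

By Baire's theorem, $\mathcal G=H^2\setminus\bigcup_j\mathcal F_{1/j}$ is a dense $G_\delta$ set. If $f\in\mathcal G$ and $g$ share a record, then $|c_1(g)|=|c_1(f)|$ and $g_2=\mu f_2$ for some $\mu\in\mathbb T$. This is (4.1).

Suppose also that $g$ and $f$ agree at $a_1$ and $a_2$. The value at $a_1$ gives $c_1(g)=c_1(f)$, so $g-f=(\mu-1)\phi_{a_1}f_2$. If $f_2=0$, we are done. Otherwise $f_2(a_2)\ne0=f_2(a_1)$, so $a_2\neq a_1$, and the value at $a_2$ gives $\mu=1$. □

**Remark 4.5** Both constants in (4.1) are needed. Consider the functions $f$ for which $|\langle f,e_z\rangle|^2$ has a unique maximum point $a_1$, with negative definite Hessian there. They form an open set. The set is dense, because for $f\neq0$, a maximizer $a_1$ and $\delta>0$,

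$$|\langle f+\delta c_1e_{a_1},e_z\rangle|\le|c_1|\big(1+\delta\kappa(a_1,z)\big),$$

with equality at $a_1$.

If $f$ is in this set, then the maximizer of any $g$ close to $f$ is the only critical point of $|\langle g,e_z\rangle|^2$ near $a_1$. Take $g=f+(\lambda-1)c_1e_{a_1}$ with $\lambda\in\mathbb T$ close to $1$. Then $R_{a_1}g=f_2$, so (2.2) shows that this critical point is $a_1$. Thus $f$ and $g$ have the same records. They are not proportional if $\lambda\ne1$ and $f_2\ne0$.

## 5 Examples

**Example 5.1** Let $a_n=(-1)^n\,2/3$. The equations (2.3) reduce to

$$5c_{n+1}+(-1)^n\,12\,c_{n+2}=0\qquad(n\ge1).$$

Their solutions form a two-dimensional space, parametrized by $c_1$ and $c_2$. The corresponding functions are rational, since $c_{n+2}=-(5/12)^2c_n$ for $n\ge2$.

If $0<|c_2|\le\frac5{12}|c_1|$, then $\|f_{n+1}\|\le|c_n|/2$ for all $n$. Since $f_{n+1}$ is divisible by $\phi_{a_n}$, (2.2) gives, for $r=|\phi_{a_n}(z)|>0$,

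$$|\langle f_n,e_z\rangle|\le|c_n|\big(\sqrt{1-r^2}+r^2/2\big)<|c_n|.$$

So $(a_n)$ is maximal. The record leaves the phases of $c_1$ and $c_2$ free, and the phase of $c_2$ fixes all later ones.

**Example 5.2** Let $\rho_n=n^{-s}$ with $s>1/2$. Theorem 3.1 applies with $\beta=s+1$. The resulting functions $f^\omega$ all select the same points, and by (1.2) their $N$-term AFD errors all equal

$$\Big(\sum_{n>N}n^{-2s}\Big)^{1/2}\asymp N^{1/2-s}.$$

Thus the lower bound of Corollary 3.2 persists at every algebraic rate of convergence, however fast.
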